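# A Short Proof of Global Linear Convergence for the Bundle-Level Method on Piecewise Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Sra proved that the bundle-level (BL) method converges linearly from any starting point on convex piecewise smooth (PWS) functions with quadratic growth (QG), even though the smooth regions are hidden from it. We give a simpler proof of their theorem, including its trajectory-dependent rate and its extension to inexact cuts. The idea is to add to the squared distance a single constant, the smallest optimality gap of the entire run. The sum contracts whenever the method revisits a region, and this one contraction bounds both the distance and the function value. No weighted summation, logarithmic estimate or case distinction is needed, and the resulting bounds are slightly sharper.

## 1 Introduction

Under quadratic growth, first-order methods converge linearly on smooth convex functions, but in general only sublinearly on non-smooth ones [9]. Piecewise smooth functions lie between these classes: their domain is a finite union of regions, and within each region the usual quadratic upper bound holds. Finite maxima of smooth functions and $\ell_1$-regularized least squares are familiar examples.

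Zhang and Sra [11] showed that the classical BL method [6] converges linearly on such functions without being told the regions. Their analysis starts from a short geometric observation, which gives linear convergence of the distance to the solution set. The full theorem also controls function values and allows inexact cuts, and for this they use a separate amortized analysis. This suggests the following question:

> *Does the full theorem follow from a single contraction?*

We show that it does. The problem is

$$
f^*:=\min_{x\in X} f(x), \tag{1.1}
$$

with $X\subseteq\mathbb R^n$ closed and convex, and $f$ convex and PWS. To see why function values need attention, take

$$
f(x)=x^2+|x|,\qquad x\in\mathbb R. \tag{1.2}
$$

Here the gap $f(x)-f^*$ is not bounded by any multiple of the squared distance to the minimizer. A rate for the squared distance therefore does not transfer to the gap. Appealing to a Lipschitz constant instead would halve the exponent.

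### 1.1 Overview of the Existing Proof

By the *main theorem* we mean the global linear convergence result [11, Theorem 2.1], together with its extension to cuts with error $\delta$ [11, Theorem 3.1]. The simplest earlier proof known to us is the one given there. The later linear convergence results [7, 8] concern other algorithms.

That proof studies *matching pairs*, which are iterates $x^l,x^r$ lying in one region. Its first part shows that the gap at $x^r$ is bounded by a multiple of the decrease in squared distance between times $l$ and $r$. Its second part turns this estimate, for pairs $(l_1,r_1),\dots,(l_P,r_P)$, into the linear rate in four steps.

1. Split each gap in half, multiply by cumulative weights built from $A_i=\prod_{j\le i}\bigl(1+\frac{\mu}{2L(r_j-l_j)}\bigr)$, and telescope to bound a weighted sum of gaps.
2. Extract the best gap from this sum. The resulting factor $1/(A_P-1)$ can be large, so combine it with the trivial bound through $\min\{1,1/(A_P-1)\}\le 2/A_P$.
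3. Convert $A_P$ into a rate per iteration, using three estimates for the logarithm and the exponential.
4. For $\delta>0$, distinguish whether a $2\delta$-optimal iterate has appeared. If none has, repeat Steps 1–3 with error terms.

### 1.2 Main Contributions

We keep the matching-pair estimate, which is due to Zhang and Sra, and rederive it in one chain of inequalities, (2.4) below. Our simplification concerns the second part of the proof.

**i). One Contraction for Distances and Function Values.** We use the potential

$$
\frac{\mu}{2}\operatorname{dist}^2(x^t,X^*)+\min_{0\le s\le N}\bigl[f(x^s)-f^*\bigr],
$$

whose second term does not depend on $t$. It contracts at every matching pair, and both linear rates can be read off from this contraction. This removes Steps 1 and 2.

**ii). Inexact Cuts at No Extra Cost.** The argument never uses the sign of the potential. An error $\delta$ is therefore handled by subtracting $2\delta$ from it, which removes Step 4.

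**iii). Sharper Bounds.** One application of the arithmetic–geometric mean inequality replaces Step 3. For the same $\kappa$ as in [11], it gives the rate $(1-1/\kappa)^N$ in place of $(1+1/\kappa)^{-N}$.

The adaptive and weakly convex algorithms of [11, Sections 4–6] are not treated here.

**Organization of the Paper.** We finish this section with related work and notation. Section 2 sets up the problem, explains the key idea, and then states and proves the theorem. The proof, in Subsection 2.4, relies on no result from [11].

### 1.3 Related Literature

**Bundle-Type Algorithms.** The BL method is due to Lemaréchal, Nemirovskii and Nesterov [6]. With the level set to $f^*$, it extends Polyak's subgradient step [10] and is an instance of the Polyak minorant method [3]. For PWS objectives, Lin and Zhang obtain better worst-case complexity with an accelerated prox-level method [7] and with proximal bundle methods [8]. Jiang, Tang and Zhang [5] use certificates based on affine minorants to adapt to unknown growth.

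**Projection Methods.** Bounding squared step lengths by the decrease in squared distance, as in (2.3), is standard for level methods [6] and for convex feasibility algorithms [2]. The insight of applying this bound between two visits to the same smooth region belongs to [11].

**Potential Functions.** Sums of a gap and a squared distance are classical potentials in smooth optimization [1, 9]. They normally use the current gap, which need not decrease along BL iterates. Potentials that refer to the end of the run have also been used before, for example in [4]. Our constant shift is a form of the familiar device of centering an affine recursion at its fixed point. The equal weighting of our two terms corresponds to the splitting of the gap in [11].

### 1.4 Notation and Assumptions

**Notation.** The norm is Euclidean, and $X^*$ is the solution set of (1.1). For iterates $x^0,x^1,\dots$ we write

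$$
g_t:=f(x^t)-f^*,\qquad D_t:=\operatorname{dist}^2(x^t,X^*)=\inf_{z\in X^*}\|x^t-z\|^2 .
$$

**Assumptions.** We assume $X^*\ne\emptyset$. Lipschitz continuity of $f$ is not needed.

## 2 Global Linear Convergence When $f^*$ Is Known

The definitions and the algorithm below follow [11]. We treat exact and inexact cuts together.

### 2.1 The Problem Setup

**Definition 1 (Piecewise Smoothness).** Let $L>0$ and $\delta\ge0$. A convex function $f:X\to\mathbb R$ is *$(k,L,\delta)$-PWS* if $X$ is covered by regions $X_1,\dots,X_k$ and an oracle supplies, at each $y\in X$, an affine *cut* $h(\cdot\,;y)$ with $h(\cdot\,;y)\le f$ on $X$ and

$$
f(x)-h(x;y)\le\frac L2\|x-y\|^2+\delta\qquad\text{whenever $x$ and $y$ share a region.} \tag{2.1}
$$

The exact setting is the case $\delta=0$ with $h(x;y)=f(y)+\langle f'(y),x-y\rangle$, where $f'(y)$ is the subgradient returned by the oracle.

**Definition 2 (Quadratic Growth).** The function $f$ has *quadratic growth* with modulus $\mu>0$ if $f(x)-f^*\ge\frac\mu2\operatorname{dist}^2(x,X^*)$ for every $x\in X$.

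### 2.2 The Algorithm and the Key Idea

> **Algorithm 2.1** (BL method with known $f^*$)
>
> **Input:** $f^*$, a point $x^0\in X$, and a memory size $m\ge1$.
>
> For $t=0,1,2,\dots$, let $x^{t+1}$ be the projection of $x^t$ onto
>
> $$X(t):=\bigl\{x\in X:\ h(x;x^s)\le f^*\ \text{ for }\max\{0,t-m+1\}\le s\le t\bigr\}.$$

The set $X(t)$ is closed and convex. It contains $X^*$ because every cut lies below $f$, so the projection is well defined.

**Definition 3 (Matching Sequence and Statistics).** A *matching sequence up to time $N$* consists of $P\ge1$ index pairs $(l_i,r_i)$ with

$$
0\le l_1<r_1\le l_2<r_2\le\dots\le l_P<r_P\le N,
$$

such that, for each $i$, we have $r_i-l_i\le m$ and the iterates $x^{l_i},x^{r_i}$ share a region. Let $\bar\tau:=N/P$, and let $\bar\sigma$ be the harmonic mean of the lengths $r_i-l_i$. Thus $P\le N$ and

$$
\sum_{i=1}^P\frac1{r_i-l_i}=\frac{N}{\bar\sigma\bar\tau}. \tag{2.2}
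$$

To explain the idea, let $\delta=0$. At a matching pair $(l,r)$, the quantity $\frac\mu2D_t$ drops by at least a multiple of the gap $g_r$. That gap dominates $\frac\mu2D_r$ by quadratic growth. It also dominates the best gap $\hat g$ of the entire run.

Since $\hat g$ is a constant, the sum $\frac\mu2D_t+\hat g$ has exactly the same drops as $\frac\mu2D_t$. The sum therefore loses a definite fraction of itself at each pair. It decays geometrically but never falls below $\hat g$, so $\hat g$ must be geometrically small.

### 2.3 The Convergence Guarantee

**Theorem 2.1.** *Let $f$ be $(k,L,\delta)$-PWS, and let $x^0,x^1,\dots$ be generated by Algorithm 2.1. Fix $N\ge1$ and any matching sequence up to time $N$, with statistics $\bar\sigma$ and $\bar\tau$.*

*a) The best gap satisfies*

$$
\min_{1\le t\le N}f(x^t)-f^*\le\frac{L\bar\sigma\bar\tau}{2N}\operatorname{dist}^2(x^0,X^*)+\delta .
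$$

*b) If $f$ also has quadratic growth with modulus $\mu$, then with $\kappa:=\bar\sigma\bar\tau\,(1+2L/\mu)$,*

$$
\operatorname{dist}^2(x^N,X^*)\le\Bigl(1-\frac1\kappa\Bigr)^N\operatorname{dist}^2(x^0,X^*)+\frac{4\delta}\mu,
$$

$$
\min_{0\le t\le N}f(x^t)-f^*\le2\Bigl(1-\frac1\kappa\Bigr)^N\bigl[f(x^0)-f^*\bigr]+2\delta .
$$

The proof is in Subsection 2.4. Three remarks come first.

First, the theorem contains Theorem 3.1 of [11], and its case $\delta=0$ contains Theorem 2.1 of [11]. Those results assume $m\ge k$ and use pairs of length at most $k$. The pairs completed by time $N$ then satisfy Definition 3, with the same $\bar\sigma$, $\bar\tau$ and $\kappa$. Part a) is identical to theirs. Part b) implies theirs because $0<1-1/\kappa<(1+1/\kappa)^{-1}$.

Second, the worst-case complexity follows by the pigeonhole argument of [11]. Suppose $m\ge k$ and $N\ge k$. Each of the $\lfloor N/k\rfloor\ge N/(2k)$ index blocks $\{0,\dots,k\},\{k,\dots,2k\},\dots$ contains two iterates from one region. These pairs form a matching sequence with $\bar\sigma\le k$ and $\bar\tau\le2k$. Hence, for $0<\epsilon\le f(x^0)-f^*$, an $(\epsilon+2\delta)$-optimal iterate appears within

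$$
\Bigl\lceil 2k^2\Bigl(1+\frac{2L}\mu\Bigr)\log\frac{2[f(x^0)-f^*]}\epsilon\Bigr\rceil
$$

iterations.

Third, the proof uses (2.1) only with $(x,y)=(x^{r_i},x^{l_i})$. It therefore also covers the randomly perturbed oracle of [11, Section 3.1], for which (2.1) is known only between queried points.

### 2.4 The Detailed Convergence Proof

*Proof of Theorem 2.1(a).* The point $x^{t+1}$ is the projection of $x^t$ onto a closed convex set containing $X^*$. Every $z\in X^*$ therefore satisfies $\langle x^t-x^{t+1},z-x^{t+1}\rangle\le0$, that is, $\|x^{t+1}-x^t\|^2+\|x^{t+1}-z\|^2\le\|x^t-z\|^2$. Taking the infimum over $z$ gives

$$
\|x^{t+1}-x^t\|^2\le D_t-D_{t+1}. \tag{2.3}
$$

In particular, $D_t$ is non-increasing.

Let $(l,r)$ be a pair of the sequence. Since $1\le r-l\le m$, the cut from $x^l$ is among those defining $X(r-1)$, so $h(x^r;x^l)\le f^*$. Applying (2.1), the Cauchy–Schwarz inequality and (2.3) in turn, we get

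$$
g_r-\delta\le\frac L2\|x^r-x^l\|^2\le\frac L2(r-l)\sum_{t=l}^{r-1}\|x^{t+1}-x^t\|^2\le\frac L2(r-l)(D_l-D_r). \tag{2.4}
$$

Divide by $r-l$ and sum over the pairs. They do not overlap, so the differences $D_l-D_r$ add up to at most $D_0$. By (2.2),

$$
\frac N{\bar\sigma\bar\tau}\Bigl(\min_{1\le t\le N}g_t-\delta\Bigr)\le\frac L2D_0 . \qquad\blacksquare
$$

*Proof of Theorem 2.1(b).* Set $\hat g:=\min_{0\le t\le N}g_t$ and $\gamma:=1+2L/\mu$, and consider the non-increasing sequence

$$
V_t:=\frac\mu2D_t+\hat g-2\delta .
$$

For a pair $(l,r)$, both $\frac\mu2D_r$ and $\hat g$ are at most $g_r$. Hence (2.4) gives

$$
V_r\le2(g_r-\delta)\le\frac{2L}\mu(r-l)(V_l-V_r).
$$

Adding $V_l-V_r\le(r-l)(V_l-V_r)$ yields $V_l\le\gamma(r-l)(V_l-V_r)$, or equivalently

$$
V_r\le\Bigl(1-\frac1{\gamma(r-l)}\Bigr)V_l .
$$

These factors are positive and $V_t$ is non-increasing. So, whatever the sign of $V_t$, we have $V_N\le qV_0$, where $q$ is the product of the $P$ factors. Append $N-P$ factors equal to $1$. By (2.2), the $N$ factors have arithmetic mean $1-1/\kappa$, so the arithmetic–geometric mean inequality gives $q\le(1-1/\kappa)^N$. Writing out $V_N\le qV_0$ and discarding the term $-2q\delta$, we obtain

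$$
\frac\mu2D_N+\hat g\le\Bigl(1-\frac1\kappa\Bigr)^N\Bigl(\frac\mu2D_0+\hat g\Bigr)+2\delta . \tag{2.5}
$$

For the distance bound, cancel $\hat g$ using $(1-1/\kappa)^N\hat g\le\hat g$. For the function-value bound, drop $\frac\mu2D_N$ and note that $\frac\mu2D_0$ and $\hat g$ are each at most $g_0$. $\blacksquare$
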